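# Inferring Safe (Pareto) Improvements Becomes Undecidable When Payoff Monotonicity and Bracketing Are Added

Claude

*Autonomous unpublished manuscript*

**Abstract.** One game is a *safe Pareto improvement* (SPI) on another if assumptions about how different games are played guarantee that it leaves no player worse off. Oesterheld and Conitzer study four such assumptions, concerning dominance, isomorphism, pure Nash play and risk in Stag Hunts. We apply them to all finite games and add two known axioms. *Payoff monotonicity* says that a strict equilibrium that is played is still played after its payoffs are raised. *Bracketing* says that unrelated games are played together as they would be played separately.

The six assumptions are consistent. Under the first four, it is decidable whether one game with rational payoffs is an SPI on another. Under all six it is undecidable, even for two-player games of which one has a single outcome. Without bracketing, inferring safe improvements from a finite record of play in $7\times7$ games is still undecidable.

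We also show that Oesterheld and Conitzer's compactness theorem is sharp in two ways under the six assumptions. The number of premises needed to derive an SPI has no computable bound. And if the assumptions cover all games with real payoffs, then one specific SPI claim is independent of ZF with dependent choice, provided ZF is consistent.

## 1 Introduction

Suppose you can either hand Alice and Bob fixed payoffs or let them play a coordination game. You do not know which equilibrium they would select, but you believe that they behave coherently across games. Do your beliefs guarantee that both are better off playing?

Oesterheld and Conitzer [9] formalize such beliefs as *outcome correspondences* (OCs), which constrain the outcomes of pairs of games. Given a finite list of games and OCs, they show that the question is co-NP-complete. Generic beliefs, however, apply to all games, including games you would never offer.

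Such games can matter. For example, suppose that raising the payoffs of the strict equilibrium that Alice and Bob play never makes them abandon it. Let $\Gamma$ and $\Gamma'$ share strict equilibria $a$ and $b$, and let them differ only in that $a$ pays more in $\Gamma'$ and $b$ pays more in $\Gamma$. Your belief does not relate the two games directly. But consider a third game, in which both equilibria have the higher payoffs. Playing $a$ in $\Gamma$ forces $a$ there, and playing $b$ in $\Gamma'$ forces $b$. So these two events cannot both occur.

By the compactness theorem of [9], finitely many auxiliary games always suffice. We ask whether this can be improved to a decision procedure for natural, generic assumptions.

**Contributions:** In Section 3, we add payoff monotonicity and bracketing to the four assumptions of [9]. We show that the six are consistent, and we determine exactly what they permit on a family of $7\times7$ games.

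In Section 4, we show that the two additions make SPI inference undecidable (Theorem 3). The input consists of two payoff matrices, and no ad hoc OC is used. We also give a version with a record of play in place of bracketing (Theorem 5).

In Section 5, we show that compactness under the six assumptions has no computable bound (Theorem 6) and, for real payoffs, needs more than dependent choice (Theorem 7).

The proofs are in the appendix.

## 2 Preliminaries

**Normal-form games.** Let $K$ be a subfield of $\mathbb R$. Let $\mathcal G_K$ be the set of finite normal-form games $(A_1,\dots,A_n,u)$ with payoffs in $K$ whose actions are natural numbers. Outcomes are action profiles. Equilibria are pure, and dominance is strict and by pure actions.

We write $\Gamma^*$ for the result of iteratively deleting dominated actions, which does not depend on the order of deletion [3]. A game is *reduced* if $\Gamma=\Gamma^*$. An *isomorphism* is a tuple of bijections $\phi_i\colon A_i\to A_i'$ that preserves each player's payoffs up to a positive affine map.

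A *Stag Hunt* is a $2\times2$ game with two strict equilibria, one Pareto-better than the other. We call the actions of the better one *stag* and the others *hare*. We write $[m]=\{1,\dots,m\}$, and $e_k$ for the $k$th unit vector.

**Safe improvements.** An *assignment* $f$ selects an outcome of every game in $\mathcal G_K$. An OC restricts the pair $(f(\Gamma),f(\Gamma'))$ for two games, possibly equal. Given OCs and a principal's preferences $\succeq$, the game $\Gamma'$ is a *safe improvement* (SI) on $\Gamma$ if $f(\Gamma')\succeq f(\Gamma)$ for every satisfying assignment $f$. It is *strict* if the preference is always strict. An SPI is an SI for the Pareto order.

**The four original assumptions.** Each of the following, from [9], is a family of OCs.

**Assumption 1.** If $\Gamma'$ arises from $\Gamma$ by deleting dominated actions, then $f(\Gamma)=f(\Gamma')$.

**Assumption 2.** If $\Gamma,\Gamma'$ are reduced and isomorphic, then for each player $i$ some isomorphism $\phi$ has $f(\Gamma')_i=\phi_i(f(\Gamma)_i)$.

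**Assumption 3.** If $\Gamma$ has an equilibrium, then $f(\Gamma)$ is one.

**Assumption 4.** Let $\Gamma,\Gamma'$ be Stag Hunts. Suppose every payoff from playing stag is weakly higher in $\Gamma'$, and every payoff from playing hare is weakly lower. Then whoever plays stag in $\Gamma$ plays stag in $\Gamma'$.

**Results from logic.** We work in ZFC unless stated otherwise. We use three theorems.

- It is undecidable whether a finite set of Wang tiles tiles $\mathbb Z^2$ (Berger [1]).
- The first-order theory of the ordered field $\mathbb R$ is decidable (Tarski [16]).
- If ZF is consistent, so is ZF + DC + BP (Shelah [13]). Here DC is dependent choice, and BP says that every set of reals has the Baire property.

## 3 Two further outcome correspondence assumptions

The first addition is Harsanyi and Selten's payoff monotonicity [4], which we impose for strict equilibria only.

**Assumption 5.** Let $a$ be a strict equilibrium of $\Gamma$. Let $\Gamma'$ arise by weakly raising the payoffs at $a$ and changing nothing else. If $f(\Gamma)=a$, then $f(\Gamma')=a$.

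The second is the bracketing axiom of Sandomirskiy et al. [10], specialized to a single pure outcome per game. For games with the same players, $\Gamma\otimes\Gamma'$ has action sets $A_i\times A_i'$, numbered lexicographically, and payoffs $u(a)+u'(a')$.

**Assumption 6.** $f(\Gamma\otimes\Gamma')=(f(\Gamma),f(\Gamma'))$.

This amounts to one OC between the product and each factor.

We will work with the following coordination games. For $y\in K_{>0}^7$, let $G(y)$ be the two-player game with action sets $[7]$ and payoffs
$$u(k,l)=\begin{cases}(0,\;y_k)&\text{if }k=l,\\(-k,\;0)&\text{if }k\ne l.\end{cases}$$
Its equilibria are the seven diagonal outcomes, and all are strict.

A *rule* is a map $g\colon K_{>0}^7\to[7]$ that takes the same value on proportional vectors. It is *monotone* if, for all $y$, $k$ and $s\ge0$,
$$g(y)=k\ \Longrightarrow\ g(y+se_k)=k.\tag{1}$$
The six assumptions permit exactly the monotone rules on these games.

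**Lemma 1.**

1. *If $f$ satisfies Assumptions 2, 3 and 5, then $f(G(y))=(g(y),g(y))$ for a monotone rule $g$.*
2. *For every rule $g$ there is an assignment $f_g$ on $\mathcal G_K$ that has $f_g(G(y))=(g(y),g(y))$ and satisfies Assumptions 1–4 and 6.*
3. *For each OC of Assumption 5 there is one instance of (1), independent of $g$, such that $f_g$ satisfies the OC whenever $g$ satisfies that instance.*

*The lemma holds in ZF. If $K=\mathbb R$ and $g$ is Borel, then $f_g$ is a Borel function of the payoffs.*

The rule that selects the first largest coordinate is monotone. Hence Assumptions 1–6 are consistent, and over $\mathbb R$ they have a Borel satisfying assignment.

## 4 Undecidability results

We begin with the original assumptions.

**Proposition 2.** *Under Assumptions 1–4 on $\mathcal G_K$, it is decidable whether one given game with rational payoffs is an SPI on another.*

Let $\Gamma_0$ be the two-player game with a single outcome, whose payoffs are $(-1,\tfrac12)$. Our main result is the following.

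**Theorem 3.** *Let $K$ be $\mathbb Q$ or $\mathbb R$. From a finite set of Wang tiles one can compute a two-player game $\Gamma$ with rational payoffs such that:*

1. *If the tiles do not tile $\mathbb Z^2$, then Assumptions 2, 3, 5 and 6 on $\mathcal G_K$ imply that $\Gamma$ is a strict SPI on $\Gamma_0$.*
2. *If they do, then some assignment satisfying Assumptions 1–6 on $\mathcal G_K$ gives Player 2 less in $\Gamma$ than in $\Gamma_0$.*

*In particular, under Assumptions 1–6 it is undecidable whether a given two-player game is a (strict) SPI on $\Gamma_0$.*

The reduction passes through a satisfiability problem on the circle. Let $H=\log_2K_{>0}$, an additive subgroup of $\mathbb R$ containing $\mathbb Z$.

A *periodic formula* is a finite set of clauses. Each clause is a disjunction of three literals, not necessarily distinct, of the form $P(t+c)$ or $\neg P(t+c)$. Here $P$ is a predicate symbol, $c\in[0,1]$, and $2^c$ is a given rational. A *model over $H$* interprets the predicates as Boolean functions on $H$ with period $1$ so that every clause holds for every $t\in H$.

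A *test* is a list $y^1,\dots,y^R\in\mathbb Q_{>0}^7$ in which every coordinate is either at least $1$ or at most $1/(3R)$. We call the latter coordinates *small*. A rule *passes* if it selects a small coordinate of every $y^i$.

**Lemma 4.** *From a periodic formula one can compute a test such that, for every $K$, the formula has a model over $H$ if and only if some monotone rule passes. This holds in ZF. If $K=\mathbb R$ and a Borel monotone rule passes, then there is a Borel model.*

The idea is to use the ratio of $y_7$ to the other six payoffs as a parameter. By monotonicity, finitely many choices constrain the rule along whole intervals of parameter values. Arguments like the one in the introduction enforce clauses at each value. Scale invariance then links different values.

Bracketing combines a test into the single *test game* $\Gamma=G(y^1)\otimes\dots\otimes G(y^R)$. If $f$ satisfies Assumption 6 and follows a rule $g$ on the games $G(y)$, then
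$$u_1(f(\Gamma))=0,\qquad u_2(f(\Gamma))\ \begin{cases}\le 1/3&\text{if }g\text{ passes},\\ \ge1&\text{otherwise.}\end{cases}\tag{2}$$
This is the only role of bracketing in the reduction, and observations can replace it. A *record* is a finite list of OCs of the form $f(\Gamma)=a$, each for a $7\times7$ game with rational payoffs.

**Theorem 5.** *Let $K$ be $\mathbb Q$ or $\mathbb R$, and make Assumptions 1–5 on $\mathcal G_K$. The following problems are undecidable.*

1. *Given a record, decide whether it is consistent with the assumptions.*
2. *Given a consistent record, a $7\times7$ game $\Gamma$ and preferences $\succeq$, decide whether the assumptions and the record imply that $\Gamma$ is an SI on $\Gamma_0$.*

We leave open whether SPI inference is decidable under Assumptions 1–5 without a record, and whether seven actions are necessary.

## 5 Limits of compactness

The compactness theorem [9, Theorem 7] says that an OC implied by infinitely many OCs is implied by finitely many of them. For uncountably many games, it assumes the axiom of choice. Over $\mathbb Q$ it makes SPI inference semi-decidable, but it gives no bound on the number of OCs needed.

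**Theorem 6.** *Let $K$ be $\mathbb Q$ or $\mathbb R$. There is no computable function $N$ on two-player games with rational payoffs with the following property: whenever Assumptions 1–6 on $\mathcal G_K$ imply that $\Gamma$ is an SPI on $\Gamma_0$, some $N(\Gamma)$ of their OCs already imply this.*

Nor can the appeal to choice be removed for natural assumptions.

**Theorem 7.** *There is a two-player game $\Gamma_1$ with rational payoffs such that, under Assumptions 1–6 on $\mathcal G_{\mathbb R}$:*

1. *In ZF, no finite set of the OCs implies that $\Gamma_1$ is an SPI on $\Gamma_0$.*
2. *In ZFC, $\Gamma_1$ is not an SPI on $\Gamma_0$. Yet every Borel satisfying assignment gives both players strictly more in $\Gamma_1$.*
3. *In ZF + DC + BP, $\Gamma_1$ is a strict SPI on $\Gamma_0$.*

*Hence, if ZF is consistent, this SPI claim is independent of ZF + DC, and ZF + DC does not prove compactness for these assumptions.*

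By item 2, the better choice between two finite games can depend on whether the principal assumes that the agents behave in a Borel way.

## 6 Related work

**Safe Pareto improvements.** SPIs were introduced in [8], along with an NP-completeness result for finding them in delegated play. Under dominance and isomorphism assumptions, Sauerberg and Oesterheld [11] characterize SPIs and prove that recognizing disarmament SPIs is graph-isomorphism-complete. Their later work [12] extends the available commitments.

The co-NP-hardness in [9] comes from ad hoc OCs on finitely many games. Theorem 3 uses one fixed list of generic assumptions. The completeness results of [9] play no part in our proofs.

**Axioms for equilibrium selection.** Assumptions 5 and 6 are taken from [4] and [10], where they help characterize solution concepts. We study what they imply while many selections remain possible. Our tie-breaking construction adapts Lovász's homomorphism-counting argument [6].

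**Periodic constraints and choice.** Undecidability of translation-invariant satisfiability is classical [1, 2]. Storing discrete data in irrational rotations appears in Miller's work on timed automata [7].

Compactness for general coloring constraints is known to need a choice principle [5]. The parity obstruction behind Theorem 7 is also standard. Compare Shelah and Soifer [14], and Simon's Bayesian game without measurable equilibria [15]. Our contribution is to obtain these phenomena from generic assumptions about finite normal-form games.

## A Proofs of results in the main text

### A.1 Proof of Lemma 1

For item 1, Assumption 3 gives $f(G(y))=(g(y),g(y))$ for some map $g$. The games $G(y)$ and $G(\lambda y)$ are reduced and isomorphic. Any isomorphism between them preserves the maximum and minimum of $u_1$, and so preserves $u_1$ exactly. It fixes row $k$, the only row containing $-k$, and therefore fixes every column. So Assumption 2 makes $g$ a rule, and Assumption 5 makes it monotone.

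For items 2 and 3, we construct $f_g$ so that it recognizes the factors $G(y)$ of a game and follows $g$ on them.

**Step 1: Breaking ties.** We define a total preorder $\unlhd$ on the outcomes of each game such that:

- (T1) Isomorphisms preserve it.
- (T2) An outcome with a lexicographically larger payoff vector is strictly larger.
- (T3) If $a\unlhd b$ and $a'\unlhd b'$, then $(a,a')\unlhd(b,b')$ in the product, strictly if either comparison is strict.
- (T4) Tied outcomes are related by an automorphism.

Fix positive integers $m=(m_1,\dots,m_n)$. Consider tuples $\psi$ of maps $\psi_i\colon[m_i]\to A_i$ with $\psi_i(1)=a_i$. The *table* of $\psi$ is the real vector $S(\psi)=\big(u(\psi_1(j_1),\dots,\psi_n(j_n))\big)_j$. Form the formal sum $Q_m(a)=\sum_\psi z^{S(\psi)}$.

Order exponents lexicographically, and call a formal sum positive if its leading coefficient is positive. This makes the formal sums an ordered integral domain. Enumerate the tuples $m$, starting with $(1,\dots,1)$, and compare outcomes by comparing the sequences $(Q_m(a))_m$ lexicographically.

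Coordinatewise positive affine maps preserve lexicographic order, which gives (T1). The identity $Q_{(1,\dots,1)}(a)=z^{u(a)}$ gives (T2). The facts $Q_m(a,a')=Q_m(a)Q_m(a')$ and $Q_m>0$ give (T3).

For (T4), let $a$ and $b$ be tied. Every tuple $\psi$ factors uniquely through its kernels as a tuple of injections. By induction on $\sum_i m_i$, the outcomes $a$ and $b$ therefore have equally many tuples of injections with each table. Taking $m_i=|A_i|$ yields tuples of bijections $\psi$ for $a$ and $\psi'$ for $b$ with the same table. Then $\psi'\psi^{-1}$ is the required automorphism.

**Step 2: Recognizing factors.** Let $r_i(a)=\max_{b_i}u_i(b_i,a_{-i})-u_i(a)$ be Player $i$'s regret. Let $E(\Gamma)$ be the set of outcomes that lexicographically maximize $(-r_1,\dots,-r_n,u_1)$. If $\Gamma$ has equilibria, these are Player 1's favorite equilibria. Regrets and payoffs add in products, so $E(\Gamma\otimes\Gamma')=E(\Gamma)\times E(\Gamma')$.

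Now let $\Gamma$ have two players. Let $V(\Gamma)$ be the space of functions on $A_1$ spanned by the constants and the differences of columns of $u_1$. Then $V(\Gamma\otimes\Gamma')$ consists of the functions $p(a_1)+p'(a_1')$ with $p\in V(\Gamma)$ and $p'\in V(\Gamma')$.

Let $M$ be Player 1's payoff matrix in $G(y)$. A *marking* of $\Gamma$ is a map $\rho\colon A_1\to[7]$ whose seven classes have equal size and that satisfies:

- (M1) For all $k\ne l$, the function $h_{kl}=k\,\mathbb 1[\rho=k]-l\,\mathbb 1[\rho=l]$ lies in $V(\Gamma)$.
- (M2) There are $\lambda>0$, a surjection $\sigma\colon A_2\to[7]$ and a function $q$ such that, for all $k$ and $a_2$, the mean of $u_1(\cdot,a_2)$ on $\rho^{-1}(k)$ is $\lambda M(k,\sigma(a_2))+q(a_2)$.
- (M3) Every class contains the row of an outcome in $E(\Gamma)$.

The map $\sigma$ is determined by $\rho$, since $\sigma(a_2)$ is the class with the highest mean. Let $w(k,l)$ be the value of $u_2$ at the outcomes in $\rho^{-1}(k)\times\sigma^{-1}(l)$ that lexicographically maximize $(r_1,u_2)$ on that set. Define $y(\rho)\in K^7$ by
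$$y(\rho)_k=w(k,k)-w(1,2).$$
Isomorphisms carry markings to markings and multiply $y(\rho)$ by a positive constant.

*Claim 1. A game with exactly seven rows has at most one marking. For $G(y)$ it is the identity, and $y(\rho)=y$.*

Take two rows of a game with a marking. By (M2), there is a column to which neither is a best response. In any such column, every marking must give the smaller number to the row with the higher payoff. This determines $\rho$. For $G(y)$ and the identity, $h_{kl}$ is the difference of columns $k$ and $l$ of $M$, and the remaining assertions are immediate.

*Claim 2. The markings of $\Gamma\otimes\Gamma'$ are exactly the markings of the two factors, composed with the projections. Their vectors $y(\rho)$ are unchanged.*

Let $\rho$ mark the product. Then $h_{kl}=p+p'$ takes exactly the values $-l,0,k$. If $p$ and $p'$ were both nonconstant, a sum with only three values would have them in arithmetic progression, contrary to $k\ne l$. So the nonconstant functions $\mathbb 1[\rho=k]$ and $\mathbb 1[\rho=l]$ depend on the same single factor. As this holds for all $k\neq l$, the map $\rho$ depends on one factor.

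For a map that depends on one factor, each condition holds in the product if and only if it holds in that factor. For class sizes this is clear. For (M1) and (M3), use the descriptions of $V$ and $E$ above. For (M2), the other factor only adds a term independent of $k$. Finally, the other factor adds the same constant to all $w(k,l)$. This proves the claim.

**Step 3: The assignment.** Extend $g$ to $K^7$ by selecting the first largest coordinate whenever some coordinate is nonpositive. Such vectors satisfy (1), because some coordinate other than the selected one is nonpositive and stays so.

The *score* of an outcome $a$ is the number of markings $\rho$ with $\rho(a_1)=g(y(\rho))$. If $n\ne2$, all scores are zero. For a reduced game, define $f_g(\Gamma)$ as follows:

1. Start with $E(\Gamma)$.
2. Keep the outcomes of highest score.
3. Keep the $\unlhd$-maximal ones among them.
4. Take the lexicographically first action profile.

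In general, let $f_g(\Gamma)=f_g(\Gamma^*)$. This uses no choice, and it is Borel if $g$ is. By Claim 1, $f_g(G(y))=(g(y),g(y))$.

*Assumptions 1–4.* Assumption 1 holds by definition. Isomorphisms preserve the first three stages, and by (T4) the survivors lie in one orbit. This gives Assumption 2. Assumption 3 holds because $\Gamma$ and $\Gamma^*$ have the same equilibria. A Stag Hunt is reduced and has no marking, so by (T2) both players play stag. This gives Assumption 4.

*Assumption 6.* If an action is dominated in a factor, so is every pair containing it. Conversely, if one pair dominates another, the two minimum payoff advantages have positive sum, so one of them is positive. Thus $(\Gamma\otimes\Gamma')^*=\Gamma^*\otimes\Gamma'^*$ up to order-preserving renumbering.

For reduced factors, scores add by Claim 2. Together with (T3), this shows that after each of the first three stages, the survivors in the product are the pairs of survivors in the factors. The first such pair is the pair of first survivors.

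*Assumption 5.* Let $\Gamma,\Gamma',a$ be as in the assumption, with $\Gamma\neq\Gamma'$ and $f_g(\Gamma)=a$. Since $a$ is strict, raising its payoffs changes no player's ranking of their actions against any profile of the others. So equilibria and dominance are unchanged, and we may assume that both games are reduced.

If $u_1(a)$ rises, then $E(\Gamma')=\{a\}$ and we are done. Otherwise $E$ and the markings are unchanged. It then suffices to show that the scores are unchanged. Indeed, by (T2), $a$ had a lexicographically largest payoff vector among the survivors of stage 2, and it would now be the only one that does.

Suppose a marking has classes of size at least two. Replacing $a_1$ by another row in its class makes $r_1$ positive, whereas $r_1(a)=0$. So $w$ does not depend on $u_2(a)$. Hence scores can change only if $\Gamma$ has exactly seven rows and a marking $\rho$, which is then unique.

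In this case, let $k=\rho(a_1)$ and $y=y(\rho)$. As $a_1$ is a best response, $\sigma(a_2)=k$. So the vector of $\rho$ in $\Gamma'$ is $y+se_k$ for some $s\ge0$. The triple $(y,k,s)$ does not depend on $g$. By (M3), the selected outcome $a$ has score one, so $g(y)=k$. If $g$ satisfies (1) for this triple, the scores are unchanged. ∎

### A.2 Proof of Proposition 2

By Assumption 1, we may take the two games to be reduced. We may also take them to be distinct.

For Stag Hunts, write $\Gamma\sqsubseteq\Gamma'$ if Assumption 4 applies after a positive affine change of each player's payoffs in $\Gamma$. This is a preorder, it contains all isomorphic pairs, and it is decidable by linear programming. On Stag Hunts, Assumptions 2–4 say exactly that equilibria are played and that the set of games where stag is played is upward closed. Every other isomorphism class of reduced games is constrained only by Assumptions 2 and 3.

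Take a pair of outcomes of the given games that respects Assumption 3, the OC of Assumption 2 between them (if any), and upward closure between them. We claim that it extends to a satisfying assignment.

On Stag Hunts, play stag exactly on the upward closure of the given games in which stag is prescribed. On each other class, transport one admissible outcome along isomorphisms, using a prescribed outcome if there is one. If both given games lie in that class, then reset the second to its prescribed outcome. This is harmless, since Assumption 2 depends only on the orbits of the individual actions.

So we can list all possible pairs of outcomes and compare their payoffs. ∎

### A.3 Proof of Lemma 4

We use the coordinates $x_k=\log_2(y_k/y_7)$ and write $\mathbf 1=(1,\dots,1)\in H^6$. A monotone rule is then a map $g\colon H^6\to[7]$ such that, for $s\ge0$ in $H$,
$$g(x)=k\le6\Rightarrow g(x+se_k)=k,\qquad g(x)=7\Rightarrow g(x-s\mathbf 1)=7.$$
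For $j\in[3]$, coordinates $2j-1$ and $2j$ form *block $j$*.

For each predicate, add the clauses $\neg P(t)\vee P(t+1)$ and $P(t)\vee\neg P(t+1)$, repeating a literal to reach length three. This does not change the models.

**Step 1: Drawing the formula in $\mathbb R^3$.** Label the predicates, clauses and literal occurrences with distinct nonzero multiples of 3, and identify them with their labels. Give positive occurrences positive labels and negative occurrences negative labels.

Let $o$ be an occurrence of $P$ in the clause $C$, with shift $c_o$. Its *wire* is the following sequence of *nodes*, depending on its position in $C$:

- First: $(o,P,P),\ (o,C,P),\ (o,C,C),\ (C,C,C)$.
- Second: $(o,P,P),\ (o,o,P),\ (o,o,C),\ (C,o,C),\ (C,C,C)$.
- Third: $(o,P,P),\ (o,o,P),\ (o,o,o),\ (C,o,o),\ (C,C,o),\ (C,C,C)$.

Our *lines* are the *wire lines* through consecutive nodes and the *predicate lines* $(*,P,P)$. Writing $o_1,o_2,o_3$ for the occurrences in $C$, they are:

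| Direction | Lines |
|---|---|
| 1 | $(*,P,P),\ (*,C,C),\ (*,o_2,C),\ (*,o_3,o_3)$ |
| 2 | $(o,*,P),\ (C,*,C),\ (C,*,o_3)$ |
| 3 | $(o_1,C,*),\ (o_2,o_2,*),\ (o_3,o_3,*),\ (C,C,*)$ |

Lines of different directions meet exactly when they agree in the coordinate that is fixed in both. Comparing the rows of the table shows that the crossing points are exactly the nodes. Each wire line contains two nodes. The line of $P$ contains just the nodes $(o,P,P)$ of its occurrences.

On a wire line of direction $j$, call the node with the larger $j$th coordinate *high* and the other *low*. On a predicate line, call $(o,P,P)$ high if $o>0$ and low otherwise. For a node $v$ on a line $L$ of direction $j$, set
$$\kappa(v,L)=\begin{cases}2j-1&\text{if }v\text{ is high on }L,\\2j&\text{if }v\text{ is low on }L.\end{cases}$$
An index $k\in[6]$ is *forbidden* at $v$ if it is not $\kappa(v,L)$ for any line $L$ through $v$.

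Define $b_v\in H^6$ by letting block $j$ be $(-v_j,v_j)$. If $v$ is on the wire of $o$ and $v_j$ is a predicate label, add $(c_o,c_o)$ to that block.

Let $c(v,L)=c_o$ if $L$ is a predicate line and $v=(o,P,P)$, and let $c(v,L)=0$ otherwise. The *corner* of $v$ on $L$ is $b_{v,L}=b_v-c(v,L)\mathbf 1$. Since labels differ by at least 3 and shifts lie in $[0,1]$, we have:

**(∗)** The corners of two nodes $v,v'$ on a line of direction $j$ agree outside block $j$. If $v_j>v'_j$, the corner of $v$ is smaller by at least 2 in coordinate $2j-1$ and larger by at least 2 in coordinate $2j$.

**Step 2: The test.** The test will require, for every node $v$ and every $k$ forbidden at $v$, that
$$g(b_v-T\mathbf 1)\ne7\qquad\text{and}\qquad g(b_v+e_k+T\mathbf 1)=7.\tag{3}$$
Let $R$ be the number of these requirements. Let $B$ be an integer bounding the absolute values of all coordinates of all $b_v$ and $b_v+e_k$. Choose an integer $T\ge1$ with $2^{T-B}\ge3R$.

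With $\hat y(x)=(2^{x_1},\dots,2^{x_6},1)$, the test consists of the rational vectors
$$\hat y(b_v-T\mathbf 1)\qquad\text{and}\qquad\tfrac1{3R}\,\hat y(b_v+e_k+T\mathbf 1).$$
In the first kind, the first six coordinates are small and the last is 1. In the second kind, the last is small and the others are at least 1. So a rule passes if and only if it satisfies (3).

**Step 3: From a rule to a model.** Let $g$ be monotone and satisfy (3). Say that $v$ *claims* $(L,\tau)$ if $g(b_{v,L}+\tau\mathbf 1)=\kappa(v,L)$.

A high and a low node cannot both claim $(L,\tau)$. Otherwise, by (∗) and monotonicity, $g$ would take both values $2j-1$ and $2j$ at the coordinatewise maximum of the two points.

Let $t\in H\cap[0,1]$. By (3) and monotonicity, $g(b_v+t\mathbf 1)\ne7$. Likewise $g(b_v+e_k+t\mathbf 1)=7$ for forbidden $k$, so $g(b_v+t\mathbf 1)\ne k$. Hence every node $v$ claims $(L,t+c(v,L))$ for some line $L$ through it.

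For $\tau\in H\cap[0,2]$, declare $P(\tau)$ true if some high node claims $(L,\tau)$, where $L$ is the line of $P$.

Fix a clause $C$ and $t\in H\cap[0,1]$. The node $(C,C,C)$ claims, at $t$, the last line of the wire of some occurrence $o$. The preceding node cannot also claim that line, so it claims the line before it. Continuing backward, $(o,P,P)$ claims the line of $P$ at $t+c_o$. If $o$ is positive, then $P(t+c_o)$ is true. If $o$ is negative, no high node makes that claim, so $P(t+c_o)$ is false. Either way, $C$ holds at $t$.

In particular, the added clauses make each $P(\tau)$ depend only on $\tau$ modulo 1. The periodic extension is therefore a model over $H$. It is Borel if $g$ is.

**Step 4: From a model to a rule.** For a line $L$ of direction $j$ and $\tau\in H$, let
$$U(L,\tau)=\bigcup_{v\in L}\big\{b_{v,L}+\tau\mathbf 1+s\,e_{\kappa(v,L)}+s'e_{\bar\kappa(v,L)}\ :\ s,s'\in H,\ s>0,\ s'\ge0\big\}.$$
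Here $v$ ranges over the nodes on $L$, and $\bar\kappa(v,L)$ is the other index in block $j$. This set is closed under raising either coordinate of block $j$. Call the points $b_v+t\mathbf 1$ *node points*.

Define $\delta\colon H^6\to\mathbb R^3$ by $\delta(x)_j=(x_{2j}-x_{2j-1})/2$. It sends $b_v+t\mathbf 1$ to $v$ and sends $U(L,\tau)$ into $L$. We need two facts.

*(a) No set $U(L,\tau)$ contains a node point, or a point $b_v+t\mathbf 1+e_k$ with $k$ forbidden at $v$.*

Suppose $x$ is such a point in $U(L,\tau)$. In the first case $v=\delta(x)\in L$. In the second case, $\delta(x)$ differs from $v$ by $1/2$ in one coordinate. The fixed coordinates of $L$ are integers, so $L$ has that direction and contains $v$. Thus $k=\bar\kappa(v,L)$.

Comparing coordinates outside the block of $L$ shows that $x-\tau\mathbf 1$ is $b_{v,L}$ or $b_{v,L}+e_{\bar\kappa(v,L)}$. So $x$ is not in the quadrant of $v$, which requires $s>0$. By (∗), every other corner on $L$ exceeds $b_{v,L}$ by at least 2 in some coordinate. So $x$ is in no other quadrant either.

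*(b) The sets $U(L,\tau)$ are pairwise disjoint.*

For a single line, the coordinates outside its block determine $\tau$. Suppose $x$ lies in sets belonging to two different lines. Then $\delta(x)$ is a node $v$ on both. The vector $x-b_v$ is constant outside the block of the first line, and also outside the block of the second. The third block lies outside both, so $x-b_v$ is a multiple of $\mathbf 1$. This contradicts (a).

Now take a model. For every clause $C$ and $t\in H$, pick the first literal of $C$ that is true at $t$. On its wire, every node, including $(C,C,C)$, *chooses* the line before it, and the first node chooses the predicate line. On the other two wires, every node except $(C,C,C)$ chooses the line after it. If $v$ chooses $L$ at $t$, we say that it *occupies* $(L,t+c(v,L))$.

No pair $(L,\tau)$ is occupied by both a high and a low node. A wire line has at most one occupant at each $\tau$. The line of $P$ is occupied at $\tau$ only by occurrences whose sign agrees with $P(\tau)$.

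Define $g$ as follows:

- At $b_v+t\mathbf 1$, it is $\kappa(v,L)$ for the line $L$ that $v$ chooses at $t$.
- On $U(L,\tau)$, with $L$ of direction $j$, it is $2j-1$ if a high node occupies $(L,\tau)$, and $2j$ otherwise.
- Everywhere else it is 7.

This is well defined by (a) and (b). It is monotone on each $U(L,\tau)$, by the closure property of that set. Raising the selected coordinate of a node point leads into the set $U(L,\tau)$ that the node occupies, where $g$ has the same value. The set $g^{-1}(7)$ is invariant under translation by multiples of $\mathbf 1$. So $g$ is monotone.

Finally, $g\ne7$ at node points. For forbidden $k$, the point $b_v+e_k+T\mathbf 1$ is not a node point, since its image under $\delta$ is not integral. By (a), it receives the value 7. So (3) holds. ∎

### A.4 Proofs of Theorems 3 and 5

Let $\alpha=\log_2(3/2)$ and $\beta=\log_2(5/4)$. By unique prime factorization, $1,\alpha,\beta$ are linearly independent over $\mathbb Z$.

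Given a tile set, take a predicate $X_i$ for each tile $i$ and the following clauses:

- $\bigvee_iX_i(t)$;
- $\neg X_i(t)\vee\neg X_j(t+\alpha)$ whenever $j$ cannot be placed to the right of $i$;
- $\neg X_i(t)\vee\neg X_j(t+\beta)$ whenever $j$ cannot be placed above $i$.

Bring these to length three by repeating literals and by introducing predicates for the partial disjunctions of the first clause.

A model gives a tiling: place at $(p,q)$ a tile $i$ for which $X_i(p\alpha+q\beta)$ holds. Conversely, take a tiling and choose a representative $t_0$ of each coset of $\mathbb Z+\mathbb Z\alpha+\mathbb Z\beta$ in $H$. Let $X_i(t_0+m+p\alpha+q\beta)$ hold exactly when tile $i$ is at $(p,q)$. This defines a model.

By Lemma 4, we obtain a test that some monotone rule passes if and only if the tiles tile $\mathbb Z^2$.

*Theorem 3.* Let $\Gamma$ be the test game. Suppose there is no tiling. By Lemma 1.1 and (2), every assignment satisfying Assumptions 2, 3, 5 and 6 gives Player 1 a payoff of 0 and Player 2 at least 1. This is strictly better for both than $\Gamma_0$.

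If there is a tiling, take a monotone rule $g$ that passes. Then $f_g$ satisfies Assumptions 1–6 and gives Player 2 at most $1/3$. Undecidability follows from Berger's theorem. ∎

*Theorem 5.* There are finitely many ways to select a small coordinate $k_i$ of each $y^i$. By Lemma 1, a monotone rule passes if and only if, for one of these, the record $f(G(y^i))=(k_i,k_i)$, $i\in[R]$, is consistent. So the first problem is undecidable.

An algorithm for the second problem would solve the first. Start from the empty record, which is consistent, and add the entries one at a time. An entry $f(\Gamma)=a$ makes a consistent record inconsistent exactly when $\Gamma$ is an SI on $\Gamma_0$ for a principal who ranks $a$ below the outcome of $\Gamma_0$ and all other outcomes of $\Gamma$ above it. ∎

### A.5 Proof of Theorem 6

Call a test *$m$-refutable* if there are at most $m$ instances of (1), with real data, such that no rule over $\mathbb R$ both satisfies them and passes.

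Whether given instances have this property depends only on their indices $k$ and on which of the finitely many vectors involved are proportional. For each such pattern, it can be checked by enumeration. Whether a pattern is realizable is a first-order question about $\mathbb R$. So $m$-refutability is decidable by Tarski's theorem.

Suppose $N$ exists. Given a tile set, compute its test and its test game $\Gamma$. If there is a tiling, the test is not $m$-refutable for any $m$.

If there is none, some $N(\Gamma)$ OCs imply that $\Gamma$ is an SPI on $\Gamma_0$. Lemma 1.3 supplies an instance of (1) for each of these that belongs to Assumption 5. Suppose a rule over $\mathbb R$ satisfied these instances and passed, and let $g$ be its restriction to $K$. Then $f_g$ would satisfy all $N(\Gamma)$ OCs and, by (2), give Player 2 at most $1/3$. This is impossible, so the test is $N(\Gamma)$-refutable.

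We could thus decide the tiling problem, contrary to Berger's theorem. ∎

### A.6 Proof of Theorem 7

Let $\Gamma_1$ be the test game of the periodic formula with clauses $P(t)\vee P(t+\alpha)$ and $\neg P(t)\vee\neg P(t+\alpha)$, padded to length three.

Suppose we can choose a representative $t_0$ of each coset of $\mathbb Z+\mathbb Z\alpha$ in $H$. Then we obtain a model by letting $P(t_0+m+p\alpha)$ hold exactly for even $p$. Lemmas 1 and 4 then give a satisfying assignment on $\mathcal G_K$ under which Player 2 gets at most $1/3$ in $\Gamma_1$.

Any finite set of OCs involves only games over a finitely generated field $K$. Such a field is countable, so the representatives can be chosen in ZF. This proves item 1. In ZFC they can be chosen for $K=\mathbb R$, which proves the first assertion of item 2.

Now work in ZF + DC. In a model over $\mathbb R$, the set $\{t:P(t)\}$ is invariant under the dense group $\mathbb Z+2\alpha\mathbb Z$. If it had the Baire property, it would be meager or comeager by the topological zero-one law. But translation by $\alpha$ maps it onto its complement, so either case contradicts the Baire category theorem.

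Thus there is no Borel model, and under BP there is no model at all. By Lemma 4, no Borel monotone rule passes, and under BP no monotone rule passes. Lemma 1.1 and (2) now give the second assertion of item 2, as well as item 3. The final statement follows from Shelah's theorem. ∎
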